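\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\re}{Re}

\title{Numerical trapping and discrete decay rates for one-dimensional coupled wave equations with a single time-delayed damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moumni, Mehdaoui, Salhi and Tilioua constructed a finite difference scheme with nonincreasing energy for two strings coupled through their velocities, one of which carries a damping with a smaller delayed part. We study the worst-case half-life $T$ of this energy, for a coupling $b$ of bounded variation that overlaps the damping. The relevant parameter is $m=\sqrt{1-\lambda}/\Delta x$, where $\lambda=\Delta t^2/\Delta x^2\le1$. For a localized damping, the decay is uniform in the mesh if and only if $m$ stays bounded. Suppose further that the damping acts on finitely many intervals, on each of which both coefficients keep their sign and stay away from zero. Then there is a dichotomy as $m\to\infty$. If $b$ is monotone between consecutive damping intervals and constant between them and the boundary, then $T=O(m^{3/2})$, and this order is attained. Otherwise the coupling traps spurious waves and $\log T$ is of order $\sqrt m$. Under a bound on the number of turning points of $b$, we prove that $\log T\sim2\sqrt2\,S\sqrt m$, where $S$ is an explicit tunnelling distance.
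\end{abstract}

\section{Introduction}\label{intro}

Finite differences create high-frequency waves of small group velocity, which are slow to reach a localized control. The resulting loss of uniform observability and of uniform stabilization is well documented for the scalar wave equation \cite{IZ,TZ}. It can be repaired by filtering or by numerical viscosity \cite{IZ,TZ,EZ} and, for boundary control of a string, by taking $\Delta t=\Delta x$ \cite{NZ}. Non-uniform meshes can confine numerical waves \cite{BMZ}, and a recent example of non-uniform decay for a Galerkin method is given in \cite{LLZ}.

For two wave equations coupled through their velocities, one damping can stabilize both components \cite{AWY,GKMW1}. A dissipative finite difference scheme for this problem was introduced in \cite{GKMW2}; see \cite{SA} for exponential decay of a finite element scheme for a related system. Moumni, Mehdaoui, Salhi and Tilioua \cite{MMST} added a delay. In one dimension their system is
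\begin{equation}\label{system}
\begin{cases}
u_{tt}-u_{xx}+b(x)y_t+a(x)\left[\mu_1u_t(x,t)+\mu_2u_t(x,t-\tau)\right]=0,\\
y_{tt}-y_{xx}-b(x)u_t=0,
\end{cases}
\end{equation}
on $(0,1)$, with Dirichlet conditions. We always assume that $0\le\mu_2<\mu_1$, and we fix $\xi$ with $\tau\mu_2<\xi<\tau(2\mu_1-\mu_2)$. For Lipschitz $b$, System \eqref{system} is exponentially stable as soon as the damping and coupling regions overlap \cite[Theorem 3.2]{MMST}. The shape of $b$ elsewhere is irrelevant to this conclusion.

Let $h=\Delta x=1/(N+1)$, $x_j=jh$, $k=\Delta t=\tau/I$ with $I\ge1$ an integer, and assume that $\lambda=k^2/h^2\le1$. Grid functions vanish at $x_0$ and $x_{N+1}$, and $\langle w,z\rangle=h\sum_jw_j\overline{z_j}$. For $U^n=(u^n,y^n)$ set
\begin{gather*}
Aw_j=\frac{2w_j-w_{j+1}-w_{j-1}}{h^2},\qquad R=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \be=\begin{pmatrix}1\\0\end{pmatrix},\\
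\delta U^n=\frac{U^{n+1}-U^{n-1}}{2k},\qquad \partial^2U^n=\frac{U^{n+1}-2U^n+U^{n-1}}{k^2}.
\end{gather*}
With $a$ and $b$ evaluated at the points $x_j$, the scheme of \cite{MMST} reads
\begin{equation}\label{scheme}
\partial^2U^n+AU^n+bR\,\delta U^n+a\,(\mu_1v^n+\mu_2v^{n-I})\,\be=0,\qquad v^n=\delta u^n,\qquad n\ge1.
\end{equation}
The data are $U^0$, $U^1$ and the history $v^{1-I},\dots,v^0$. Up to a factor $h$, the discrete energy of \cite{MMST} is $E^n=E_w^n+E_d^n$, where
\[
E_w^n=\frac12\Big\|\frac{U^{n+1}-U^n}{k}\Big\|^2+\frac12\re\langle AU^n,U^{n+1}\rangle,\qquad
E_d^n=\frac{\xi k}{2\tau}\sum_{l=n-I+1}^n\|\sqrt a\,v^l\|^2 .
\]
It is proved there that $E^n$ is nonincreasing. We ask how fast it decays, and whether the shape of the coupling is still irrelevant. Define the \emph{half-life}
\[
T=\min\{nk:\ E^n\le\tfrac12E^0\text{ for every solution of \eqref{scheme}}\},
\]
so that $E^n\le2\cdot2^{-nk/T}E^0$. Our estimates are expressed through
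\[
m=\frac{\sqrt{1-\lambda}}{h},\qquad M=1+m .
\]

A closed interval of positive length is called \emph{absorbing} if, on this interval, $\inf a>0$ and either $\inf b>0$ or $\sup b<0$. The following assumption is in force throughout.
\begin{itemize}
\item[(A1)] The function $a\ge0$ is bounded. The function $b$ has bounded variation and is continuous from at least one side at each point of $[0,1]$. There is an absorbing interval.
\end{itemize}
The finer results need more structure.
\begin{itemize}
\item[(A2)] The set $\omega=\{a>0\}$ is a finite union of disjoint closed intervals of positive length, and $\inf_\omega a>0$. Let $\omega_*$ be the union of those which are absorbing. On each component of $[0,1]\setminus\omega_*$, either $a\equiv0$ or $b\equiv0$.
\end{itemize}
These components are called \emph{gaps}. The endpoints of a gap that lie in $\omega_*$ are its \emph{exits}. An \emph{inner} gap has two exits and a \emph{boundary} gap has one. The decisive condition is
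\begin{itemize}
\item[(M)] $b$ is monotone on each inner gap and constant on each boundary gap.
\end{itemize}
For $x$ in a gap $J$ and $V=\pm b$, let
\begin{equation}\label{defS}
d_V(x)=\min_{p\text{ exit of }J}\Big|\int_x^p\sqrt{(V(t)-V(x))_+}\,dt\Big|,\qquad S=\sup_{J,\,x,\,V}d_V(x),
\end{equation}
with $S=0$ if there is no gap. The exact constant will be obtained under
\begin{itemize}
\item[(A3)] Each gap $J$ contains points $x'\le x''$, with $x'=x''$ for a boundary gap, such that $b$ is monotone on $J\cap[0,x']$, on $[x',x'']$ and on $J\cap[x'',1]$.
\end{itemize}
We prove the following for fine meshes, uniformly in $\lambda$.
\begin{enumerate}
\item One always has $T\le Ce^{C\sqrt M}$. If $a$ or $b$ vanishes on an open interval, the decay is uniform in the mesh exactly when $1-\lambda=O(h^2)$.
\item Under (A2) and (M), $T\le CM^{3/2}$. As $m\to\infty$ this is the exact order if $b$ is constant on some gap. If there are gaps, all of them inner, and $b$ is $C^1$ on each with $|b'|$ between two positive constants, the exact order is $m^{1/2}$.
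\item Under (A2), if (M) fails, then $\log T$ is of order $\sqrt m$ as $m\to\infty$. If (A3) also holds, then $\log T\sim2\sqrt2\,S\sqrt m$.
\end{enumerate}
For fixed $\lambda<1$, the coefficients used in the simulations of \cite{MMST} give $T\asymp h^{-3/2}$. Exchanging their $a$ and $b$ gives $\log T\asymp h^{-1/2}$.

The reason is that, near the highest frequency of the grid, $u\pm iy$ solve Schr\"odinger equations with potentials $\pm b$ and semiclassical parameter $(2m)^{-1/2}$. A bump of $b$ is a well for one of the two signs, and a wave in this well reaches the damping only by tunnelling.

The closest works, \cite{GKMW2,MMST}, prove monotonicity of the discrete energy and study its rate by simulation. We know of no earlier determination of that rate, or of trapping caused by the coupling. Lower bounds of size $e^{\sqrt N}$ occur for a different reason in Micu's study of boundary control in fixed time \cite{Micu}. The exponent $3/2$ comes from a boundary layer like the one for damping on a strip \cite{AL,Stahn}. We also borrow several techniques: the time cut-off relating resolvent estimates to observability \cite{BZ,EZZ}, the cross multiplier of indirect stabilization \cite{AWY}, and Agmon distances \cite{HS}, which are combined with Gronwall estimates in one dimension in \cite{LL}. All the discrete estimates that we need are proved below.

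Section \ref{section2} reduces the problem to a stationary estimate. Section \ref{section3} gives the upper bounds for $T$, and Section \ref{section4} the lower bounds. Section \ref{section5} treats examples.

The letters $c$ and $C$ denote positive constants that do not depend on $h$, on $k$ or on the frequency.

\section{Well-posedness and a frequency criterion}\label{section2}

We allow complex solutions. This does not change $T$, since the energies of the real and imaginary parts add up.

\begin{lemma}\label{energy}
Scheme \eqref{scheme}, with a source $\Phi^n$ on the right-hand side, has a unique solution for all data, and
\begin{equation}\label{dissip}
E^n-E^{n-1}\le-ck\big(\|\sqrt a\,v^n\|^2+\|\sqrt a\,v^{n-I}\|^2\big)+k\re\langle\Phi^n,\delta U^n\rangle .
\end{equation}
Moreover, every sequence $(U^n)$ satisfies
\begin{equation}\label{coercive}
\|U^n\|^2+\|U^{n+1}\|^2\le\tfrac12E_w^n,\qquad\|\delta U^n\|^2\le2(E_w^n+E_w^{n-1}).
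\end{equation}
\end{lemma}

\begin{proof}
The matrix multiplying $U_j^{n+1}$ has positive definite symmetric part, so it is invertible. As in \cite[Section 4.2]{MMST}, multiplication by $k\,\delta U^n$ and Young's inequality give \eqref{dissip} with
$c=\min\{\mu_1-\frac{\mu_2}2-\frac\xi{2\tau},\,\frac\xi{2\tau}-\frac{\mu_2}2\}>0$.

With $P^n=(U^{n+1}-U^n)/2$ and $Q^n=(U^{n+1}+U^n)/2$, we have
\[
2E_w^n=\langle(4k^{-2}-A)P^n,P^n\rangle+\langle AQ^n,Q^n\rangle .
\]
The spectrum of $A$ lies in $[8,4h^{-2}-8]$ and $k\le h$, which gives the first inequality in \eqref{coercive}. For the second, use $k\,\delta U^n=P^n+P^{n-1}$ on the spectral subspace $A\le2k^{-2}$, and $k\,\delta U^n=Q^n-Q^{n-1}$ on its complement.
\end{proof}

For $\theta\in\mathbb R$ set $\sigma=k^{-1}\sin\theta$, $s=|\sigma|$ and $\Lambda=4k^{-2}\sin^2(\theta/2)$. The operator $L_\theta=A-\Lambda+i\sigma bR$ is self-adjoint. We consider grid functions $W=(u,y)$, $F=(F_1,F_2)$ and $g$ with
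\begin{equation}\label{stationary}
L_\theta W=F+\sqrt a\,g\,\be,\qquad\text{and we put}\qquad\cG=s^2\|\sqrt a\,u\|^2+\|g\|^2 .
\end{equation}

\begin{proposition}\label{criterion}
{\rm(i)} Let $K\ge1$. If all solutions of \eqref{stationary}, for all $\theta$, satisfy
\begin{equation}\label{hautus}
(1+s^2)\|W\|^2\le K\cG+K^2\|F\|^2,
\end{equation}
then $T\le CK$.

{\rm(ii)} If $T<\infty$, all solutions of \eqref{stationary} satisfy
\begin{equation}\label{converse}
s^2\|W\|^2\le CT\cG+CT^2\|F\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
(i) Let $U$ solve \eqref{scheme} and let $t=n_0k\ge10$. Choose $\psi\in C_c^\infty(\frac1{10},\frac9{10})$ equal to $1$ on $[\frac14,\frac34]$. Put $\psi^n=\psi(n/n_0)$ and $W^n=\psi^nU^n$, extended by zero to $n\in\mathbb Z$. Then
\[
\partial^2W^n+AW^n+bR\,\delta W^n=F^n+\sqrt a\,g^n\be,
\]
where $g^n=-\psi^n\sqrt a\,(\mu_1v^n+\mu_2v^{n-I})$ and
\[
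F^n=2\,\delta\psi^n\,\delta U^n+\tfrac12\partial^2\psi^n\,(U^{n+1}+U^{n-1})+bR(\delta W^n-\psi^n\delta U^n).
\]
By \eqref{coercive}, both $\|F^n\|$ and $\|\delta W^n-\psi^n\delta U^n\|$ are at most $Ct^{-1}\sqrt{E^0}$. Together with \eqref{dissip}, this yields
\[
k\sum_n\|F^n\|^2\le\frac{CE^0}t,\qquad k\sum_n\big(\|g^n\|^2+\|\sqrt a\,\delta W_1^n\|^2\big)\le CE^0 .
\]
The Fourier series $\widehat W(\theta)=\sum_nW^ne^{-in\theta}$ solves \eqref{stationary} with $\widehat F$ and $\widehat g$. Since $\Lambda(1+\cos\theta)=2s^2$, Parseval's identity gives
\begin{align*}
\sum_nE_w^n(W)&=\frac1{4\pi}\int_{-\pi}^\pi\Big(2s^2\|\widehat W\|^2+\cos\theta\,\langle(A-\Lambda)\widehat W,\widehat W\rangle\Big)d\theta\\
&\le C\int_{-\pi}^\pi\Big((1+s^2)\|\widehat W\|^2+\|\widehat F\|^2+\|\widehat g\|^2\Big)d\theta .
\end{align*}
By \eqref{hautus}, $k\sum_nE_w^n(W)\le C(K+K^2/t)E^0$. All terms of this sum are nonnegative, and $E_w^n(W)=E_w^n(U)$ for at least $n_0/4$ indices $n\le n_0$. Also $k\sum_{n\ge0}E_d^n\le CE^0$ by \eqref{dissip}. Since the energy is nonincreasing,
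\[
E^{n_0}\le C\big(K/t+K^2/t^2\big)E^0 .
\]
This is at most $E^0/2$ once $t/K$ exceeds a fixed constant.

(ii) The sequences $\widetilde U^n=e^{in\theta}W$ and $\widetilde v^n=i\sigma e^{in\theta}u$ solve the scheme with source $e^{in\theta}(F+\sqrt a\,g'\be)$, where
\[
g'=g+i\sigma(\mu_1+\mu_2e^{-iI\theta})\sqrt a\,u,\qquad\|g'\|^2\le C\cG .
\]
Their energy is a constant $\widetilde E$, and $\widetilde E\ge s^2\|W\|^2/4$ by \eqref{coercive}. Let $U$ solve \eqref{scheme} with the same data, and put $\mathcal E=\max_{nk\le T}E^n(\widetilde U-U)$. We apply \eqref{dissip} to $\widetilde U-U$ and absorb the term containing $g'$ in the dissipation. This gives $\mathcal E\le CT\cG+2T\|F\|\sqrt{\mathcal E}$, hence $\mathcal E\le CT\cG+CT^2\|F\|^2$. The square root of the energy is a seminorm, so the definition of $T$ implies $\sqrt{\mathcal E}\ge(1-2^{-1/2})\widetilde E^{1/2}$.
\end{proof}

\section{Stability results}\label{section3}

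From now on $h\le h_0$, where $h_0>0$ depends only on the coefficients.

\subsection{The three frequency regimes}

Put $\nu=\Lambda$ if $\Lambda\le2h^{-2}$, and $\nu=4h^{-2}-\Lambda$ otherwise. Conjugation by $(-1)^j$ changes $A$ into $4h^{-2}-A$, and conjugation by $(u,y)\mapsto(u,-y)$ changes $R$ into $-R$. These operations preserve the form of \eqref{stationary} and all the norms in Proposition \ref{criterion}. We may therefore replace $L_\theta$ by
\[
L=A-\nu+isbR .
\]
If $LW=(f_1,f_2)$, then $w=u\pm iy$ solves
\begin{equation}\label{scalar}
Aw=qw+\varphi,\qquad q=\nu-sV,
\end{equation}
with $V=\pm b$ and $\varphi=f_1\pm if_2$.

We have $s^2=\Lambda(1-k^2\Lambda/4)$. For $\Lambda\le2h^{-2}$ this gives $\nu/2\le s^2\le\nu$. For $\Lambda>2h^{-2}$ it gives
\begin{equation}\label{dispersion}
s^2=\Big(1-\frac{h^2\nu}4\Big)(4m^2+\lambda\nu)=4m^2+(2\lambda-1)\nu-\frac{\lambda h^2\nu^2}4 .
\end{equation}
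Since $4m^2\ge(1-\lambda)\nu$, we obtain in both cases
\begin{equation}\label{relations}
\nu\le2h^{-2},\qquad\nu\le2s^2,\qquad s^2\le4m^2+|\nu| .
\end{equation}
Let $\beta=2+2\sup|b|$ and fix $s_0>0$ with $2s_0^2+\beta s_0\le4$. We call the frequency
\begin{itemize}
\item \emph{elliptic} if $s\le s_0$ or $\nu<-\beta s$;
\item \emph{slow} if $s>s_0$ and $|\nu|\le\beta s$;
\item \emph{fast} if $s>s_0$ and $\nu>\beta s$.
\end{itemize}
At elliptic frequencies $L\ge8-\nu-s\sup|b|\ge4+s$, so \eqref{hautus} holds with $K=C$. We consider only slow and fast frequencies below, and set
\[
\kappa=\max\{\nu,\beta s\}^{1/2},\qquad\rho=s/\kappa .
\]
By \eqref{relations}, $s\le2m+\kappa$, so that $\rho^2\le2m/\beta+\rho$. We deduce
\begin{gather}
c\le\rho\le\kappa,\qquad\rho\le C\sqrt M,\qquad h\rho\le C\sqrt h,\qquad h^2\kappa^2\le2,\label{scales}\\
\rho\asymp\kappa\asymp\sqrt s,\qquad s\le2m+\beta,\qquad hs\le C\qquad\text{at slow frequencies}.\label{slow}
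\end{gather}

\subsection{Propagation and absorption}

The \emph{nodes} are $x_1,\dots,x_N$, and $\|\cdot\|_G$ is the norm restricted to the nodes in $G$. The \emph{cell} $j$ is $[x_j,x_{j+1}]$. The cells of an interval $G$ are those with an endpoint which is a node in $G$. The first and last of them are its \emph{end cells}. Thus an end cell of a gap at an exit, called an \emph{exit cell}, is also a cell of an absorbing interval. For scalar or vector functions, put
\[
Dw_j=\frac{w_{j+1}-w_j}h,\qquad\cN_j(w)^2=|Dw_j|^2+\kappa^2\big(|w_j|^2+|w_{j+1}|^2\big).
\]
For real $q$, let
\[
H_j(q)=|Dw_j|^2+q\re w_j\overline{w_{j+1}}=\Big(1-\frac{h^2q}4\Big)|Dw_j|^2+q\Big|\frac{w_j+w_{j+1}}2\Big|^2 .
\]
If $Aw=qw+\varphi$ at $x_l$, multiplication by $\overline{w_{l+1}-w_{l-1}}$ gives
\begin{equation}\label{flux}
H_l(q_l)-H_{l-1}(q_l)=-h\re\varphi_l\,\overline{(Dw_l+Dw_{l-1})} .
\end{equation}
When $0\le q_l\le3h^{-2}$ we have $H_j(q_l)\ge|Dw_j|^2/4$, and therefore
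\begin{equation}\label{root}
\big|H_l(q_l)^{1/2}-H_{l-1}(q_l)^{1/2}\big|\le2h|\varphi_l| .
\end{equation}

\begin{lemma}\label{transport}
Let $i$ and $j$ be two cells. The equations below are required, and the sums are taken, only at the nodes $x_l$ with $\min(i,j)<l\le\max(i,j)$.
\begin{itemize}
\item[\rm(a)] If $w$ solves \eqref{scalar}, or if $w$ is vector valued and $Lw=\varphi$, then
\[
\cN_j(w)\le Ce^{C\rho|x_i-x_j|}\Big(\cN_i(w)+h\sum|\varphi_l|\Big).
\]
\item[\rm(b)] For solutions of \eqref{scalar} at fast frequencies, the exponential can be omitted.
\item[\rm(c)] For solutions of \eqref{scalar} at slow frequencies and $0<\varepsilon\le1$,
\[
\cN_j(w)\le C_\varepsilon\exp\Big(\varepsilon\sqrt s+h\sum\sqrt{(-q_l)_+}\Big)\Big(\cN_i(w)+h\sum|\varphi_l|\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry we may assume that $i<j$.

(a) Since $|\kappa^2-\nu|\le2\beta s$, we have $|(A-\kappa^2)w|\le Cs|w|+|\varphi|$. The quantity $n_l=H_l(\kappa^2)^{1/2}$ is comparable to $\cN_l(w)$, and $s|w_l|\le C\rho\,n_{l-1}$. By \eqref{root}, $n_l\le(1+Ch\rho)n_{l-1}+2h|\varphi_l|$, and we iterate.

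(b) Here $\kappa^2/2\le q\le3\kappa^2/2$. Thus \eqref{root} applies and $H_l(q)\asymp\cN_l(w)^2$. Moreover
$H_l(q_{l+1})\le(1+C|b_{l+1}-b_l|)H_l(q_l)$. The product of these factors is bounded because $b$ has bounded variation.

(c) Put $p_l=(|q_l|+\varepsilon^2s)^{1/2}$. Up to a term of size $Ch|\varphi_l|$, the vector $(p_lw_{l+1},Dw_l)$ is the image of $(p_lw_l,Dw_{l-1})$ under
\[
\begin{pmatrix}1-h^2q_l&hp_l\\-hq_l/p_l&1\end{pmatrix}.
\]
The norm of this matrix is at most
\[
1+\frac h2\Big|p_l-\frac{q_l}{p_l}\Big|+Ch^2s\le1+h\sqrt{(-q_l)_+}+h\varepsilon\sqrt s+Ch^2s .
\]
The last terms add up to at most $Chs\le C$. Replacing $p_l$ by $p_{l+1}$ costs a factor $1+C_\varepsilon|b_{l+1}-b_l|$, and we conclude as in (b).
\end{proof}

The next estimate controls both components up to the edge of an absorbing interval. It will be used for the lower bounds as well as for the upper bounds.

\begin{lemma}\label{layer}
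Let $G$ be a fixed absorbing interval. For every $W=(u,y)$ and every cell $j$ of $G$,
\[
\cN_j(W)\le C\rho^{-1/2}\big(s\|u\|_G+\|LW\|_G\big).
\]
If instead $b\equiv0$ on the interval $G$, the same bound holds for $\cN_j(u)$.
\end{lemma}

\begin{proof}
Let $\ell=c_1/\rho$, with $c_1$ so small that $\ell\le|G|/2$. By \eqref{scales}, $\ell/h$ is large. Choose an interval $G'\subset G$ of length $\ell$ having $j$ among its cells. Let $\cN$ be the maximum of $\cN_l(W)$ over the cells of $G'$, and set
\[
f=LW,\qquad X=\|u\|_G+s^{-1}\|f\|_G,\qquad Y=X+\kappa^{-1}\sqrt\ell\,\cN .
\]
It suffices to show that $Y\le CX$. By Lemma \ref{transport}(a),
\begin{equation}\label{harnack}
\cN\le C\big(\cN_l(W)+\sqrt\ell\,sX\big)\qquad\text{for every cell $l$ of $G'$}.
\end{equation}

Take a cut-off $0\le\chi\le1$ supported in the middle half of $G'$ and equal to $1$ on its middle quarter, with $|\chi'|\le C\rho$ and $|\chi''|\le C\rho^2$. Put $Z=\chi W=(z_1,z_2)$. Since $\rho\le\kappa$, both $[A,\chi]W$ and $[A,\chi]Z$ are bounded pointwise by $C\rho\cN$. They are supported in $G'$. Hence
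\[
\|z_1\|\le X,\qquad\|Z\|\le CY,\qquad\|LZ\|+\|[A,\chi]Z\|\le CsY .
\]
The symmetry of $A$ gives
\begin{align*}
is\langle bz_2,z_2\rangle-is\langle bz_1,z_1\rangle&=\langle(LZ)_1,z_2\rangle-\langle z_1,(LZ)_2\rangle\\
&=\langle\chi f_1,z_2\rangle-\langle u,[A,\chi]z_2\rangle-\langle z_1,(LZ)_2\rangle .
\end{align*}
Each term of the last line is bounded by $CsXY$. As $b$ has a fixed sign and stays away from zero on $G$, we obtain $\|Z\|^2\le CXY$. It follows that
\[
\langle AZ,Z\rangle+\kappa^2\|Z\|^2\le C\kappa^2\|Z\|^2+\|LZ\|\,\|Z\|\le C\kappa^2X^{1/2}Y^{3/2}.
\]
The left-hand side controls $h\sum\cN_l(W)^2$ over the cells where $\chi=1$. We average the square of \eqref{harnack} over these cells and use $\ell s=c_1\kappa$. The result is $Y^2\le CX^{1/2}Y^{3/2}$, that is, $Y\le CX$.

If $b\equiv0$ on $G$, we apply the same argument to $(u,0)$. The bound $\|Z\|^2\le XY$ is then immediate.
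\end{proof}

\subsection{Upper bounds for the half-life}

\begin{theorem}\label{upper}
Assume {\rm(A1)}, $h\le h_0$ and $0<\lambda\le1$.
\begin{itemize}
\item[\rm(i)] We have $T\le Ce^{C\sqrt M}$.
\item[\rm(ii)] Under {\rm(A2)}, $T\le C_\varepsilon e^{(2\sqrt2S+\varepsilon)\sqrt m}$ for every $\varepsilon>0$.
\item[\rm(iii)] Under {\rm(A2)} and {\rm(M)}, $T\le CM^{3/2}$.
\item[\rm(iv)] Assume {\rm(A2)}, that all gaps are inner, and that $b$ is $C^1$ on each gap with $|b'|$ between two positive constants. Then $T\le CM^{1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
We verify \eqref{hautus} at slow and fast frequencies, where $1+s^2\le Cs^2$. Put $r^2=\cG+\|F\|^2$. On an absorbing interval, Lemma \ref{layer} gives
\begin{equation}\label{absorbed}
\cN_j(W)\le C\rho^{-1/2}r,\qquad\text{hence}\qquad s^2|W_j|^2\le C\rho\,r^2\le C\sqrt M\,r^2 .
\end{equation}
By Lemma \ref{transport}(a), $s\|W\|\le\rho\max_j\cN_j(W)\le Ce^{C\rho}r$. This proves (i).

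\smallskip
\underline{Reduction to a scalar problem.} Assume (A2). By \eqref{absorbed}, only the gaps remain to be estimated. On a gap where $a\equiv0$ we use the functions $u\pm iy$. On any other gap $J$ we have $b\equiv0$, so $y$ solves \eqref{scalar} on $J$ with $V=0$ and $\varphi=F_2$. By the last statement of Lemma \ref{layer}, $u$ satisfies \eqref{absorbed} on $J\cap\omega$. On each component of $J\setminus\omega$ it solves \eqref{scalar} with $V=0$ and $\varphi=F_1$.

We are left with finitely many problems of the following form. A function $w$ solves \eqref{scalar} on an interval $J'$, with $\|\varphi\|_{J'}\le C\|F\|$. Each end of $J'$ is either a Dirichlet end or an exit, there is at least one exit, and on the exit cells
\[
\cN_j(w)\le C\eta,\qquad\eta:=\rho^{-1/2}r+\|F\| .
\]
At fast frequencies, Lemma \ref{transport}(b) gives $s^2\|w\|_{J'}^2\le C(\rho r^2+\rho^2\|F\|^2)$. This is \eqref{hautus} with $K=C\sqrt M$, which suffices in all cases. Let now the frequency be slow.

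At a node where $q\le0$, the relation $(2-h^2q_l)w_l=w_{l+1}+w_{l-1}+h^2\varphi_l$ implies $A|w|\le|\varphi|$. We apply the discrete maximum principle on each maximal run of such nodes. Since the Green function of $A$ is bounded by $1$,
\begin{equation}\label{maxpr}
\max_{J'}|w|\le C\eta+\max\{|w_j|:\ x_j\in J',\ q_j>0\},
\end{equation}
where the last maximum is over nodes and is zero if there are none.

\smallskip
\underline{Proof of (ii).} If $q_j>0$, then $(-q_l)_+\le s(V_l-V_j)_+$ for all $l$. The Riemann sums of $\sqrt{(V-V_j)_+}$ differ from the integrals by at most $C\sqrt h$. Indeed, by the Cauchy--Schwarz inequality,
\[
h\sum_l\big(\operatorname{osc}_{[x_l,x_{l+1}]}b\big)^{1/2}\le(h\operatorname{Var}b)^{1/2}.
\]
Between $x_j$ and a suitable exit we therefore have $h\sum\sqrt{(-q_l)_+}\le S\sqrt s+C$. Lemma \ref{transport}(c) and \eqref{maxpr} give $\|w\|_{J'}\le C_\varepsilon e^{(S+\varepsilon)\sqrt s}\,r$. As $s\le2m+\beta$, we may take $K=C_\varepsilon M^2e^{2(S+\varepsilon)\sqrt{2m}}$, and $\varepsilon$ is arbitrary.

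\smallskip
\underline{Proof of (iii).} By (M), $q$ is nonincreasing as one moves away from some exit, say the left one. The nodes where $q>0$ then form an initial segment. On this segment
\[
H_l(q_{l+1})-H_l(q_l)\le\frac{h^2}4(q_l-q_{l+1})|Dw_l|^2\le h^2(q_l-q_{l+1})H_l(q_l).
\]
We have $\sum h^2(q_l-q_{l+1})\le C$, so \eqref{root} yields $|Dw_l|\le C\eta$ on the segment, and hence $|w_l|\le C\eta$ there. By \eqref{maxpr} and \eqref{slow},
\[
s^2\|w\|_{J'}^2\le Cs^2\eta^2\le C\big(M^{3/2}r^2+M^2\|F\|^2\big).
\]
We may take $K=CM^{3/2}$.

\smallskip
\underline{Proof of (iv).} Now both ends are exits, and we may assume that $csh\le q_l-q_{l+1}\le Csh$. Write $\|Dw\|^2=h\sum|Dw_l|^2$, the sum being over the cells of $J'$. Summing \eqref{flux} over $J'$ gives
\[
\sum(q_l-q_{l+1})\re w_l\overline{w_{l+1}}\le C\eta^2+C\eta\|Dw\|,
\]
where the sum is over pairs of consecutive nodes of $J'$. Since
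$2\re w_l\overline{w_{l+1}}=|w_l|^2+|w_{l+1}|^2-h^2|Dw_l|^2$, we get
\[
s\|w\|_{J'}^2\le C\eta^2+C\eta\|Dw\|+Csh^2\|Dw\|^2 .
\]
Summation by parts in \eqref{scalar} gives $\|Dw\|^2\le C(s\|w\|_{J'}^2+\eta^2)$. As $sh^2\le Ch$ is small, it follows that $s\|w\|_{J'}^2\le C\eta^2$. Thus $s^2\|w\|_{J'}^2\le C(\sqrt M\,r^2+M\|F\|^2)$, and we may take $K=C\sqrt M$.
\end{proof}

\section{Optimality results}\label{section4}

In this section $m$ is large, so $h\le1/m$ is small. Limits and $o(1)$ refer to $m\to\infty$ and are uniform in $\lambda$. Every $\nu$ with $|\nu|\le3\beta m$ comes from a real $\theta$, since $\nu<2h^{-2}$ and $4m^2+\lambda\nu\ge0$. By \eqref{dispersion}, the corresponding $s$ is continuous in $\nu$, and
\begin{equation}\label{edge}
s=s(\nu)=2m+O(1).
\end{equation}
At such a frequency, if it is slow or fast, $\kappa\asymp\rho\asymp\sqrt m$.

Let $V=\pm b$, and let $z$ be a scalar grid function supported in an interval where $a\equiv0$ or $b\equiv0$. We define its \emph{lift} as $W=(z,\mp iz)$ if $a\equiv0$ there, and $W=(0,z)$ otherwise. In both cases $\sqrt a\,u=0$, and $LW$ is the same constant vector multiplied by $(A-q)z$. Hence \eqref{converse}, with $g=0$, gives
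\begin{equation}\label{quasi}
s\|z\|\le CT\|(A-q)z\| .
\end{equation}

\subsection{Trapped modes}

\begin{lemma}\label{well}
Let $V=\pm b$, let $G\subset[0,1]$ be a closed interval of positive length, and put $V_*=\inf_GV$. Suppose that each endpoint of $G$ in $(0,1)$ belongs to a \emph{barrier}, that is, a closed interval $B\subset G$ of positive length with $\inf_BV>V_*$. For large $m$ there are a slow frequency with $|\nu|\le\beta m$ and $\nu/s\to V_*$, and a function $w$, such that:
\begin{itemize}
\item $Aw=qw$ at the nodes of $G$, $w$ vanishes at the two neighbouring grid points, and $\|w\|_G=1$;
\item on the end cell $j$ of $G$ corresponding to a barrier $B$,
\[
\cN_j(w)\le\exp\Big(-\sqrt{2m}\,\Big(\int_B\sqrt{V-V_*}\,dx-o(1)\Big)\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\alpha(s)$ be the lowest Dirichlet eigenvalue of $A+sV$ on the nodes of $G$. By one-sided continuity, for each $\varepsilon>0$ we have $V\le V_*+\varepsilon$ on some subinterval of $G$. A smooth test function supported there shows that
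\[
sV_*\le\alpha(s)\le s(V_*+\varepsilon)+C_\varepsilon .
\]
By \eqref{edge} and the intermediate value theorem, the equation $\nu=\alpha(s(\nu))$ has a solution with $|\nu|\le\beta m$. This frequency is slow and $\nu/s\to V_*$. Let $w$ be the positive normalized ground state. From $\|Aw\|_G\le Cs$ and $\langle Aw,w\rangle\le Cs$ we get $|Dw|\le Cs$ and $|w|\le C\sqrt s$.

Consider a barrier $B$ at the left end, with nodes $x_{j+1},\dots,x_{j'}$; the right end is symmetric. On $B$ we have $p_l:=\sqrt{-q_l}\asymp\sqrt s$. Since $w_j=0$ and $Dw_l=Dw_{l-1}+hp_l^2w_l$, the function $w$ increases on $B$, and
\[
Dw_l+p_lw_l\ge(1+hp_l)\,(Dw_{l-1}+p_lw_{l-1}).
\]
The successive replacements of $p_l$ by $p_{l+1}$ cost a bounded factor in total, since $b$ has bounded variation. Also $\sum h^2p_l^2\le Chs\le C$. Therefore
\[
Cs\ge Dw_{j'}+p_{j'}w_{j'}\ge c\exp\Big(h\sum_Bp_l\Big)Dw_j .
\]
Finally, $\cN_j(w)\le C\,Dw_j$ and $h\sum_Bp_l=\sqrt{2m}\,\big(\int_B\sqrt{V-V_*}\,dx+o(1)\big)$.
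\end{proof}

\begin{theorem}\label{lower}
Assume {\rm(A1)} and let $m$ be large enough.
\begin{itemize}
\item[\rm(i)] If $a$ or $b$ vanishes on an open interval, then $T\ge c\sqrt m$.
\item[\rm(ii)] Let $a\equiv0$ on an interval $J$ which is open in $[0,1]$. Suppose that $b$ is not monotone on $J$, or that $J$ contains $0$ or $1$ and $b$ is not constant on $J$. Then $T\ge e^{c\sqrt m}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The frequency $\nu=3\beta m$ is fast. Take a nonzero solution $w$ of the recurrence $Aw=qw$ on the given interval, with $V=b$. By Lemma \ref{transport}(b) we can normalize it so that $\cN_j(w)\asymp1$ on all cells of the interval. Let $z=\chi w$, where $\chi$ is a fixed smooth cut-off supported inside the interval and equal to $1$ on a subinterval. Then $\|(A-q)z\|\le C$ and $\|z\|\le C/\kappa$. Moreover
\[
c\le\langle Az,z\rangle+\kappa^2\|z\|^2\le C\kappa^2\|z\|^2+C\|z\| ,
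\]
so $\|z\|\ge c/\kappa$ for large $m$. Now \eqref{quasi} gives $T\ge cs/\kappa\ge c\sqrt m$.

(ii) If $b$ is not monotone on $J$, there are a choice of $V=\pm b$ and a point $x_*\in J$ with points of $J$ on both sides where $V>V(x_*)$. In the second case there is such a point on the side of $x_*$ away from the boundary. By one-sided continuity, we find near each of these points a closed interval in $J\cap(0,1)$ on which $\inf V>V(x_*)$. Let $G$ be the convex hull of these intervals, together with the boundary point in the second case.

Lemma \ref{well} provides $w$ with $\cN_j(w)\le e^{-c\sqrt m}$ at the barrier ends. Continue $w$ beyond these ends by the recurrence. By Lemma \ref{transport}(a), the bound persists, up to a constant, within distance $2/\kappa$ of them. Multiply $w$ by a cut-off of scale $1/\kappa$, equal to $1$ on $G$ and supported within distance $1/\kappa$ of $G$. The resulting function $z$ is supported in $J$, with $\|z\|\ge1$ and $\|(A-q)z\|\le C\kappa e^{-c\sqrt m}$. We conclude by \eqref{quasi}.
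\end{proof}

\begin{corollary}\label{uniform}
Assume {\rm(A1)} and that $a$ or $b$ vanishes on an open interval. Consider a family of meshes with $h\le h_0$ and $\lambda\le1$. An estimate $E^n\le Ce^{-cnk}E^0$ holds for all solutions, uniformly over the family, if and only if $(1-\lambda)/h^2$ is bounded on the family.
\end{corollary}

\begin{proof}
The estimate is equivalent to the boundedness of $T$. Apply Theorems \ref{upper}(i) and \ref{lower}(i).
\end{proof}

\subsection{The dichotomy and the tunnelling constant}

A cut-off leaves an error which enters \eqref{quasi} to the first power, and this is not sharp. To obtain its square, we use Lemma \ref{layer} by duality to convert the error into a force on the damped component.

\begin{lemma}\label{dual}
Assume {\rm(A2)}. Let $J$ be a gap, $V=\pm b$ and $|\nu|\le\beta m$, with $s$ as in \eqref{edge}. Let $w$ be defined on the cells of $J$ and solve $Aw=qw$ at the nodes of $J$, with the Dirichlet condition at $0$ or $1$ if $J$ is a boundary gap. If $\|w\|_J\ge1$ and $\cN_j(w)\le\eta$ on the exit cells, then $T\ge c\,m^{3/2}\eta^{-2}$.
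\end{lemma}

\begin{proof}
Let $W$ be the lift of $\mathbf 1_Jw$. For a scalar grid function $z$, the product $\langle(A-q)(\mathbf 1_Jw),z\rangle$ is the sum over the exit cells of the terms $\pm(Dw_j\,\overline{z_j}-w_j\,\overline{Dz_j})$. By Lemma \ref{layer}, every $Z=(z_1,z_2)$ therefore satisfies
\[
|\langle LW,Z\rangle|\le\frac{C\eta}\kappa\sum_{\text{exit cells}}\cN_j(Z)\le\zeta\Big(s^2\|\sqrt a\,z_1\|_{\omega_*}^2+\|LZ\|_{\omega_*}^2\Big)^{1/2},
\]
where $\zeta=C\eta\,m^{-3/4}$. By the Riesz representation theorem there are $g'$ and $W'$, supported in $\omega_*$ and of norm at most $\zeta$, such that
\[
\langle LW,Z\rangle=\langle g',s\sqrt a\,z_1\rangle+\langle W',LZ\rangle\qquad\text{for all }Z .
\]
Since $L$ is self-adjoint, $L(W-W')=s\sqrt a\,g'\be$. The supports of $W$ and $W'$ are disjoint, so $\|W-W'\|\ge1$. We apply \eqref{converse} to $W-W'$, with $F=0$ and $\cG\le Cs^2\zeta^2$, and obtain $1\le CT\zeta^2$.
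\end{proof}

\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}, and let $m\to\infty$.
\begin{itemize}
\item[\rm(i)] If {\rm(M)} holds, then $S=0$ and $T=O(m^{3/2})$. If in addition $b$ is constant on some gap, then $T\asymp m^{3/2}$.
\item[\rm(ii)] If {\rm(M)} fails, then
\[
0<\liminf\frac{\log T}{\sqrt m}\le\limsup\frac{\log T}{\sqrt m}\le2\sqrt2\,S .
\]
\item[\rm(iii)] If {\rm(M)} fails and {\rm(A3)} holds, then
\[
\log T\sim2\sqrt2\,S\sqrt m=2\sqrt2\,S\,\frac{(1-\lambda)^{1/4}}{\sqrt{\Delta x}} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The equality $S=0$ is clear from \eqref{defS}, and the upper bound is Theorem \ref{upper}(iii). Let $b\equiv b_J$ on a gap $J$. Let $w$ be the first normalized Dirichlet eigenfunction of $A$ on the nodes of $J$. It is a sine, its eigenvalue $\alpha$ is bounded, and $|Dw|\le C$. By \eqref{edge}, the equation $\nu-s(\nu)b_J=\alpha$ has a solution with $|\nu|\le\beta m$. On the exit cells $\cN_j(w)\le C(1+h\kappa)\le C$, so Lemma \ref{dual} gives $T\ge cm^{3/2}$.

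(ii) On a gap where (M) fails, $b\not\equiv0$ and hence $a\equiv0$. Apply Theorems \ref{lower}(ii) and \ref{upper}(ii).

(iii) By (ii), $S>0$. Choose a gap $J$ and $V=\pm b$ with $\sup_Jd_V=S$. We claim that there is a point $x_*\in J$ with the following properties. From $x_*$ to each exit, $V$ is first nondecreasing and then, possibly, nonincreasing. From $x_*$ to the boundary point, if $J$ contains one, $V$ is nondecreasing.

Indeed, if a nonincreasing piece in (A3) is followed by a nondecreasing one, we take their common endpoint. Otherwise $V$ first rises and then falls on $J$, where one of the two parts may be absent. On an inner gap this would force $d_V\equiv0$. Hence $J$ is a boundary gap, and we take its boundary point.

Put $V_*=V(x_*)$. If $V$ is nonincreasing from $x$ to an exit, then $d_V(x)=0$. For any other $x\in J$ we have $V_*\le V\le V(x)$ between $x_*$ and $x$, so $d_V(x)\le d_V(x_*)$. Thus $d_V(x_*)=S$.

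Between $x_*$ and an exit $p$, the set $\{V>V_*\}$ is an interval, over which the integral of $\sqrt{V-V_*}$ is at least $S$. Given a small $\varepsilon>0$, choose a closed interval $B_p$ in its interior which omits a length at most $\varepsilon$. Then
\[
\inf_{B_p}V>V_*,\qquad\int_{B_p}\sqrt{V-V_*}\,dx\ge S-C\varepsilon .
\]
Let $G$ be the convex hull of the intervals $B_p$ and of the boundary point of $J$, if any. We have $\inf_GV=V_*$. Take $w$ from Lemma \ref{well} and continue it to the exits by the recurrence. On $J\setminus G$ we have $V\le V_*$ outside intervals of total length at most $2\varepsilon$. Since $\nu/s\to V_*$,
\[
h\sum_{J\setminus G}\sqrt{(-q_l)_+}\le\sqrt s\,(C\varepsilon+o(1)).
\]
By Lemma \ref{transport}(c), on the exit cells,
\[
\cN_j(w)\le\exp\big(-\sqrt{2m}\,(S-C\varepsilon-o(1))\big).
\]
Lemma \ref{dual} now gives $\liminf m^{-1/2}\log T\ge2\sqrt2\,(S-C\varepsilon)$. We let $\varepsilon\to0$ and use (ii).
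\end{proof}

We do not claim the equivalence in (iii) without (A3), because several wells in one gap may resonate. The next statement shows that the trapping is not a transient effect.

\begin{corollary}\label{spectral}
Let $\gamma$ be the asymptotic decay rate of the scheme,
\[
\gamma=-\lim_{n\to\infty}\frac1{nk}\log\sup_{E^0=1}E^n .
\]
Under the assumptions of Theorem \ref{lower}(ii), if $\lambda$ stays in a compact subset of $(0,1)$, then $\log(1/\gamma)=\log T+O(\log(1/h))$ as $h\to0$. For such $\lambda$, parts {\rm(ii)} and {\rm(iii)} of Theorem \ref{main} therefore hold with $1/\gamma$ in place of $T$.
\end{corollary}

\begin{proof}
Clearly $\gamma T\ge\log2$. Discard the history at the nodes where $a=0$. Then $\sqrt E$ is a Hilbert norm on a state space of dimension $d=O(h^{-2})$. One time step is a contraction $\Gamma$ of spectral radius $e^{-\gamma k/2}$. In a Schur basis, $\Gamma$ is a diagonal matrix plus a strictly triangular matrix of norm at most $2$. Any product containing $d$ strictly triangular factors vanishes, so for $n\ge2d$,
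\[
\|\Gamma^n\|\le\sum_{l<d}\binom nl2^le^{-\gamma k(n-l)/2}\le(2n)^de^{-\gamma kn/4}.
\]
Take $n=T/k-1$, which exceeds $2d$ by Theorem \ref{lower}(ii). Since $\|\Gamma^n\|^2>1/2$, we get $\gamma T\le Cd\log(T/k)$. By Theorem \ref{upper}(i), this is at most $Ch^{-5/2}$.
\end{proof}

\section{Illustration of the theoretical results}\label{section5}

The statements below follow from the preceding theorems, for fixed $\lambda<1$ and $\Delta x\to0$. They concern the worst data. The modes of Section \ref{section4} oscillate at the scale of the grid, so a simulation with smooth data may excite them only weakly.

\begin{enumerate}
\item \textbf{The coefficients of \cite[Section 5]{MMST}.} Let $a=\mathbf 1_{[0.1,0.2]\cup[0.8,0.9]}$ and $b=\mathbf 1_{[0.1,0.2]}$. The gaps are $[0,0.1)$ and $(0.2,1]$, and $b\equiv0$ on both. Hence $T\asymp\Delta x^{-3/2}$.

\item \textbf{The same coefficients exchanged.} Let $a=\mathbf 1_{[0.1,0.2]}$ and $b=\mathbf 1_{[0.1,0.2]\cup[0.8,0.9]}$. The gaps are unchanged, (A3) holds and (M) fails. The supremum in \eqref{defS} is attained for $V=-b$ and $x\in[0.8,0.9]$, and $S=0.6$. Thus
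\[
\log T\sim\log\frac1\gamma\sim\frac{6\sqrt2}5\,\frac{(1-\lambda)^{1/4}}{\sqrt{\Delta x}} .
\]

\item \textbf{A slope which slows the decay.} Let $a=\mathbf 1_{[1/2,1]}$ and $b(x)=1+\varepsilon x$ with $\varepsilon\ge0$. The continuous system is exponentially stable for every such $\varepsilon$. For $\varepsilon=0$ we have $T\asymp\Delta x^{-3/2}$. For each $\varepsilon>0$ we have $S=\int_0^{1/2}\sqrt{\varepsilon x}\,dx$, and
\[
\log T\sim\tfrac23(1-\lambda)^{1/4}\sqrt{\varepsilon/\Delta x}.
\]

\item \textbf{A slope which speeds up the decay.} Keep $b(x)=1+\varepsilon x$ and let $a=\mathbf 1_{[0,1/4]\cup[3/4,1]}$. Again $T\asymp\Delta x^{-3/2}$ for $\varepsilon=0$. For each $\varepsilon>0$, Theorems \ref{upper}(iv) and \ref{lower}(i) give $T\asymp\Delta x^{-1/2}$.
\end{enumerate}

In all four examples, Corollary \ref{uniform} shows that the same scheme decays uniformly on fine meshes with $\Delta t=\Delta x$, without filtering or numerical viscosity.

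\end{document}
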